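# Uniform stability and the best error constant for the ultraspherical spectral method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ultraspherical spectral method is known to be quasi-optimal for a fixed linear boundary value problem once the truncation size $n$ is sufficiently large. We prove a version of this theorem that is uniform over nonsingular equations of a given order with analytic coefficients. A size $n$ suffices if an explicit scalar symbol has a large enough zero-free region, and the norm of the solution operator enters this condition only through its logarithm. The best quasi-optimality constant is then, up to an explicit remainder, the larger of a Wiener–Hopf constant and a boundary term.

We apply the theorem to problems with a large parameter $\omega$ whose boundary and solution operators are polynomially bounded. For oscillatory equations with smooth coefficients, any fixed ratio $n/\omega$ above an explicit number $\xi_*$ suffices. For second order equations with real analytic coefficients, the truncated system is invertible beyond $n=\xi_*\omega+O(\omega^{1/3}\log^{2/3}\omega)$ in the oscillatory case, and beyond $n=O(\sqrt{\omega\log\omega})$ in the convection-dominated case. Neither order can be lowered when general boundary functionals are allowed.

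## 1. Introduction

The ultraspherical spectral method of Olver and Townsend [14] reduces a linear ordinary differential equation to an almost banded system for the Chebyshev coefficients of its solution. It is remarkably successful on singularly perturbed problems, for which that system is badly conditioned. Its convergence theorem does not account for this. The theorem concerns one fixed equation, and gives neither the size at which convergence sets in nor the true constant in the error bound. Here we estimate both, uniformly in the equation.

We study the problem

$$
\mathcal Lu=\sum_{j=0}^N a^j(x)D^ju=f,\qquad \mathcal Bu=\mathbf c\in\mathbb C^N,\qquad D=\frac{d}{dx},
$$

on $[-1,1]$, with smooth complex coefficients and nowhere vanishing $a^N$. We identify $u=\sum u_kT_k$ with its Chebyshev coefficients, and write $\ell^2_s$ for the space with norm

$$
\|u\|_s^2=\sum_{k\ge0}(k+1)^{2s}|u_k|^2 .
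$$

The maximum norm on $[-1,1]$ is $\|\cdot\|_\infty$. For real $x$, the projection $P_x$ retains the entries with $k<x$, and $Q_x=I-P_x$.

Let $\mathcal Au$ be the sequence whose first $N$ entries are $\mathcal Bu$, and whose entry of index $k\ge N$ is the coefficient of the ultraspherical polynomial $C^{(N)}_{k-N}$ in $\mathcal Lu$. Fix a real $s\ge0$ such that $\mathcal B$ is bounded on $\ell^2_s$, and suppose that $\mathcal A:\ell^2_s\to\ell^2_{s-1}$ is invertible. The method uses the leading $n\times n$ block $A_n$ of $\mathcal A$ and returns $u^{(n)}=A_n^{-1}P_n\mathcal Au$. Its best error constants, in full and modulo homogeneous solutions, are

$$
K_n=\sup_{u}\frac{\|u-u^{(n)}\|_s}{\|Q_nu\|_s},\qquad
K_n^\circ=\sup_{u}\frac{\operatorname{dist}_s(u-u^{(n)},\ker\mathcal L)}{\|Q_nu\|_s}.
$$

Theorem 4.5 of [14] says that, for a fixed problem with $a^N=1$ and integer $s$, the constants $K_n$ are bounded for all sufficiently large $n$. The bound in its proof is proportional to the norm of the inverse of the preconditioned matrix.

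To see what more is true, take

$$
u''+\omega^2u=f,\qquad u(\pm1)=c_\pm,\qquad |\sin2\omega|\ge\tfrac12, \tag{1.1}
$$

and $s=1$. Let $\omega\to\infty$ with $n/\omega\to\xi>1$, so that there are more than $\pi$ coefficients per wavelength. We shall show that $\|u-u^{(n)}\|_\infty\le C\|Q_nu\|_\infty$ with $C$ independent of $\omega$, and that

$$
K_n^\circ\to\tfrac12\Big[(1-\xi^{-2})^{1/4}+(1-\xi^{-2})^{-1/4}\Big]. \tag{1.2}
$$

The limit blows up as $\xi\downarrow1$, but is already below $1.1$ at $\xi=1.1$.

The general result is Theorem 4.1. It assumes analytic coefficients and a sufficiently large zero-free region for a symbol $\tau(\theta,k)$. It concludes that $A_n$ is invertible and that, up to explicit remainders,

$$
K_n^\circ\approx\gamma,\qquad K_n\approx\max\big\{\gamma,\ (1+\|\mathcal HQ_n\|^2)^{1/2}\big\}.
$$

Here $\gamma$ is determined by $\tau(\cdot,n)$, and $\mathcal H=\mathcal A^{-1}P_N\mathcal A$ is the rank $N$ projection sending a function to the homogeneous solution with the same boundary data. The unspecified constants depend only on $N$ and $s$. In particular, they do not depend on the bandwidth.

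The proof has four parts.

1. Each row of $\mathcal A$ below the boundary rows is written as a Fourier integral against $\tau$, which is rational in the row index.
2. A Neumann series, stopped near its smallest term, shows that homogeneous solutions have exponentially small coefficients near and beyond degree $n$.
3. The same series, combined with a Wiener–Hopf factorization, describes how truncation disturbs the coefficients just below degree $n$.
4. The boundary conditions are restored by a homogeneous solution. The full inverse $\mathcal A^{-1}$ is otherwise applied only to exponentially small residuals.

After reviewing earlier work, we introduce the symbol in section 2 and carry out the two local constructions in section 3. Section 4 contains the main theorem. Section 5 treats oscillatory equations of any order with smooth coefficients, and section 6 finds finer thresholds for second order equations. Section 7 lists some open questions.

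**Remark.** All results concern the square truncation $A_n$ in exact arithmetic. We assume analytic or $C^\infty$ coefficients, whereas the compactness argument of [14] needs only finitely many derivatives.

### 1.1. Existing results

#### 1.1.1. Analyses of the ultraspherical method

The closest work is [14, section 4], where the preconditioned operator is shown to be a compact perturbation of the identity. Trogdon [16] makes the smoothness requirements explicit and transfers the result to a collocation method. Duong and Hosters [6] also prove that the preconditioned condition number is bounded in $n$. These results concern a fixed problem. Cheng and Xu [5] study the complementary question of rounding errors.

#### 1.1.2. Chebyshev recurrences

The integrated form of the equation used below is classical. For polynomial coefficients it gives Paszkowski's recurrence. Benoit, Joldeş and Mezzarobba [2] use the asymptotics of this recurrence to analyse Clenshaw's method for a fixed equation. Bréhard, Brisebarre and Joldeş [4] validate computed solutions a posteriori. Our estimates are a priori and require no separation of characteristic roots.

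#### 1.1.3. Toeplitz methods

Wiener–Hopf factorization is the standard tool for finite sections of Toeplitz operators [3]. That theory also gives stability for a fixed equation with variable $a^N$. The constant $\gamma$ is a weighted norm of the Riesz projection, as studied by Helson and Szegő [9]. The device of obtaining exponentially small remainders from Cauchy estimates on shrinking strips is borrowed from averaging theory [12].

#### 1.1.4. Parameter-explicit estimates

The rule of $\pi$ polynomials per wavelength [8] and the resolution of boundary layers by polynomials [8, 15] are well known as approximation results. Ainsworth [1] found a transition of width $\omega^{1/3}$ in the dispersion analysis of constant coefficient $hp$ finite elements. Frequency-uniform quasi-optimality of Helmholtz finite element methods goes back to Melenk and Sauter [11]; see [10] for variable coefficients and [7] for a survey. From that literature we take the principle of treating high frequencies by ellipticity, and the hypothesis of a polynomially bounded solution operator. The resolution conditions in [10, 11] involve unspecified constants and concern a different discretization.

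## 2. The symbol of the ultraspherical system

In sections 2–4, the letters $C$ and $c$ denote positive constants that depend only on $N$ and $s$.

### 2.1. Rows as Fourier integrals

By Leibniz's rule,

$$
\mathcal Lu=\sum_{j=0}^ND^{N-j}(b_ju),\qquad 
b_j=\sum_{m=0}^j(-1)^{j-m}\binom{N-m}{j-m}D^{j-m}a^{N-m}.
$$

Let $\mathcal J$ give the antiderivative whose $T_0$ coefficient is zero, and put $\mathcal Tu=\sum_j\mathcal J^j(b_ju)$. Then $\mathcal L=D^N\mathcal T$. Since $D^NT_k=c_NkC^{(N)}_{k-N}$ with $c_N=2^{N-1}(N-1)!$, we have

$$
(\mathcal Au)_k=c_Nk\,(\mathcal Tu)_k,\qquad k\ge N. \tag{2.1}
$$

For $s'\ge0$, the operator $\mathcal J$ maps $\ell^2_{s'}$ boundedly into $\ell^2_{s'+1}$, and multiplication by a smooth function is bounded on $\ell^2_{s'}$. Thus (2.1) extends from polynomials to $\ell^2_{s'}$. The norm of $Q_N\mathcal A:\ell^2_{s'}\to\ell^2_{s'-1}$ is controlled linearly by finitely many derivatives of the $a^j$. By $\ker\mathcal L$ we mean the kernel of $Q_N\mathcal A$ in $\ell^2_s$.

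Define $g_0=1$ and

$$
g_{j+1}(\theta,k)=\frac{e^{i\theta}g_j(\theta,k-1)-e^{-i\theta}g_j(\theta,k+1)}{2k},
\qquad
\tau(\theta,k)=\sum_{j=0}^Nb_j(\cos\theta)g_j(\theta,k).
$$

We call $\tau$ the *symbol*. The first cases are

$$
g_1=\frac{i\sin\theta}{k},\qquad g_2=\frac{-\sin^2\theta+ik^{-1}\sin\theta\cos\theta}{k^2-1}. \tag{2.2}
$$

By induction, $g_j$ is a trigonometric polynomial in $\theta$ with coefficients rational in $k$. Its poles lie at integers in $(-j,j)$ and have order at most $j$. Also $g_j(-\theta,-k)=g_j(\theta,k)$, and, coefficient by coefficient,

$$
g_j(\theta,k)=(i\sin\theta/k)^j+O(|k|^{-j-1}),\qquad |k|\ge N,\quad j\le N. \tag{2.3}
$$

**Lemma 2.1.** *Let $\hat\tau_l(k)$ be the Fourier coefficients of $\tau(\cdot,k)$. For $u\in\ell^2_0$ and integers $k\ge N$,*

$$
(\mathcal Tu)_k=\frac1\pi\int_{-\pi}^\pi\tau(\theta,k)u(\cos\theta)e^{-ik\theta}\,d\theta
=\sum_{m\ge0}\big(\hat\tau_{k-m}(k)+\hat\tau_{k+m}(k)\big)u_m .
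$$

*Proof.* Put $[u]_k=\pi^{-1}\int_{-\pi}^\pi u(\cos\theta)e^{-ik\theta}d\theta$, which equals $u_k$ for $k\ge1$. Integration by parts gives $[\mathcal Ju]_k=([u]_{k-1}-[u]_{k+1})/(2k)$ for $k\ge1$. By induction,

$$
[\mathcal J^ju]_k=\frac1\pi\int_{-\pi}^\pi g_j(\theta,k)u(\cos\theta)e^{-ik\theta}d\theta,\qquad k\ge j.
$$

Apply this to $b_ju$ and sum over $j$. The second equality follows from $T_m(\cos\theta)=\cos m\theta$. ∎

To clear denominators, set

$$
w(k)=\prod_{|l|<N}(k+l)^{N+1},\qquad p(\theta,k)=w(k)\tau(\theta,k),\qquad \nu=(N+1)(2N-1).
$$

Then $p$ is a polynomial in $k$ of degree $\nu$ with leading coefficient $a^N(\cos\theta)$. It vanishes identically in $\theta$ at the integers $|k|<N$.

### 2.2. Zero-free regions and factorization

**Definition 2.2.** Let $n\ge2N$, $0<\eta\le1$ and $0<R\le n/2$. The symbol is *$(\eta,R)$-zero-free beyond $n$* if both of the following hold.

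- The $a^j$ are analytic near the closed ellipse $\Omega_\eta=\{\cos\theta:|\operatorname{Im}\theta|\le\eta\}$, and $a^N$ has no zero in $\Omega_\eta$.
- We have $\tau(\theta,k)\ne0$ whenever $|\operatorname{Im}\theta|\le\eta$ and $k\in\mathbb C$ is within distance $R$ of $[n,\infty)$.

In this situation, let $\kappa\ge e$ be a common upper bound for $\|\mathcal B\|$, for $\|\mathcal A^{-1}\|$, and for the functions $|b_j|$ and $1/|a^N|$ on $\Omega_\eta$. Let $\Theta=\max_{\Omega_\eta}|\arg a^N|$ for a continuous branch of the argument; one may take $\Theta=0$ when $a^N=1$. Put

$$
\Lambda=\log\kappa+(1+\Theta)\log n,\qquad \delta=\frac{\Lambda}{\eta R}. \tag{2.4}
$$

Until the end of section 4 we assume Definition 2.2 and $\delta\le\delta_0$, where $\delta_0=\delta_0(N,s)$ is sufficiently small. Then $\Lambda\ge1$, $R\ge1/\delta_0$ and $1/\eta\le R\le n\le e^\Lambda$.

The letter $\varepsilon$ stands for any quantity $e^{C\Lambda-c\eta R}$. It absorbs factors $e^{C\Lambda}$, and hence fixed powers of $n$, $\kappa$ and $1/\eta$. Only finitely many such quantities occur. By the choice of $\delta_0$, each satisfies $\varepsilon\le e^{-c\eta R/2}\le\delta$.

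**Lemma 2.3.** *Let $k\ge n-R/2$ be real and $|\operatorname{Im}\theta|\le\eta$. Then $e^{-C\Lambda}\le|\tau(\theta,k)|\le C\kappa$. Moreover,*

$$
p(\theta,k+l)=p(\theta,k)\Big(1+\sum_{j=1}^\nu l^jr_j(\theta)\Big),\qquad l\in\mathbb C, \tag{2.5}
$$

*where the functions $r_j$, which depend on $k$, are analytic and satisfy $|r_j|\le(2\nu/R)^j$.*

*Proof.* For fixed $\theta$, the roots $k_1,\dots,k_\nu$ of $p(\theta,\cdot)$ are at distance at least $R/2$ from $k$. Expanding $\prod_m(1+l/(k-k_m))$ gives (2.5) and the bound on $r_j$. Analyticity follows from $r_j=\partial_k^jp/(j!\,p)$.

By (2.3), $|\tau-a^N(\cos\theta)|\le C_1\kappa/k$. This gives the upper bound, and gives $|\tau|\ge1/(2\kappa)$ when $k\ge2C_1\kappa^2$. For smaller $k$, use $|\tau|\ge\kappa^{-1}(R/2)^\nu/w(k)\ge\kappa^{-1}k^{-\nu}$. ∎

Let $\Pi_+$ and $\Pi_-$ project a Fourier series onto its nonnegative and its negative frequencies. The function

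$$
h(\theta)=\log a^N(\cos\theta)-\int_n^\infty\frac{\partial_k\tau(\theta,k)}{\tau(\theta,k)}\,dk
$$

is a periodic analytic logarithm of $\tau(\cdot,n)$. Put $h_\pm=\Pi_\pm h$ and $\tau_\pm=e^{h_\pm}$, so that $\tau(\cdot,n)=\tau_+\tau_-$. The factor $\tau_-$ does not depend on the branch of the logarithm. As operators,

$$
\Pi_-\tau_+\Pi_+=0,\qquad \Pi_+\tau_-^{\pm1}\Pi_-=0. \tag{2.6}
$$

Define

$$
\mathcal G=\tau_-^{-1}\Pi_+\tau_-,\qquad \gamma=\|\mathcal G\|_{L^2(-\pi,\pi)},\qquad
\Gamma=\sup|\tau_-|\cdot\sup|\tau_-^{-1}|, \tag{2.7}
$$

with suprema over $|\operatorname{Im}\theta|\le3\eta/4$. Then $1\le\gamma\le\Gamma$. Neither number involves $\mathcal B$ or $\mathcal A^{-1}$.

**Lemma 2.4.** *For $|\operatorname{Im}\theta|\le3\eta/4$ we have $|h_+'|\le C\Lambda/\eta$ and*

$$
|\operatorname{Re}h_\pm|\le C\big(\sup|\operatorname{Re}h|+\log(2/\eta)\sup|\operatorname{Im}h|\big)\le C\Lambda, \tag{2.8}
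$$

*with suprema over $|\operatorname{Im}\theta|\le\eta$. In particular, $\Gamma\le e^{C\Lambda}$.*

*Proof.* Lemma 2.3 gives $|\operatorname{Re}h|\le C\Lambda$. As $k$ runs over $[n,\infty)$, the argument of each factor $k-k_m$ changes by at most $\pi$. Hence $|\operatorname{Im}h|\le\Theta+\nu\pi$. We have

$$
h_+(\theta)=\frac1{2\pi}\int_{-\pi}^\pi\frac{h(\varphi-i\eta)}{1-\zeta}\,d\varphi,\qquad 
\zeta=e^{i(\theta-\varphi+i\eta)},\quad |\zeta|\le e^{-\eta/4}.
$$

The real part of $(1-\zeta)^{-1}$ is positive and has mean $1$. The means of $|1-\zeta|^{-1}$ and $|1-\zeta|^{-2}$ are at most $C\log(2/\eta)$ and $C/\eta$. Taking real parts gives (2.8) for $h_+$, and hence for $h_-=h-h_+$. Differentiating gives the bound on $h_+'$. ∎

## 3. Solutions of the system at high degree

### 3.1. A truncated Neumann series

Write $\partial=-i\,d/d\theta$. For a periodic analytic function $Y=\sum Y_le^{il\theta}$ and a closed interval $\Sigma$, put

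$$
|Y|_y^2=\sum_l|Y_l|^2e^{-2ly},\qquad |Y|_\Sigma=\max_{y\in\Sigma}|Y|_y .
$$

Thus $|Y|_y$ is the normalized $L^2$ norm on the line $\operatorname{Im}\theta=y$, and $\Pi_\pm$ are contractions for these norms.

**Lemma 3.1.** *Let $E$ be either of the operators*

$$
Y\mapsto\sum_{j=1}^\nu r_j(-\partial)^jY,\qquad Y\mapsto\Pi_-\sum_{j=1}^\nu(\partial-ih_+')^j(r_jY), \tag{3.1}
$$

*with $r_j$ as in Lemma 2.3. Let $\Sigma\subset[-3\eta/4,3\eta/4]$ have length at least $\eta/2$, and let $\Sigma'$ be $\Sigma$ shortened by $\eta/4$ at each end. There is an integer $m_0\ge c\eta R$ such that*

$$
|E^mY|_{\Sigma'}\le C\delta\,me^{-m}|Y|_\Sigma,\qquad 1\le m\le m_0 .
$$

*Proof.* If $\Sigma_1$ is $\Sigma_0$ shortened by $d$ at each end, then $|\partial Y|_{\Sigma_1}\le d^{-1}|Y|_{\Sigma_0}$. This follows from $l^2\le(ed)^{-2}(e^{2ld}+e^{-2ld})$.

Fix $m$, and use $d=\eta/(4\nu m)$ for each differentiation. By Lemmas 2.3 and 2.4, one application of $E$ shortens the interval by at most $\eta/(4m)$ at each end, and has norm at most

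$$
\sum_{j=1}^\nu\lambda^j,\qquad \lambda=\frac{C_1(m+\Lambda)}{\eta R}.
$$

Take $m_0=\lfloor\eta R/(12C_1)\rfloor$ and $\delta_0\le1/(24C_1)$. For $m\le m_0$ we have $\lambda\le1/6$, so the sum is at most $2\lambda<1/e$. Hence $E^m$ has norm at most $2\lambda e^{1-m}$. Finally, $\lambda\le2C_1m\delta$. ∎

### 3.2. Homogeneous solutions

**Lemma 3.2.** *Every $\phi\in\ker\mathcal L$ satisfies $\|Q_{n-R/2}\phi\|_s\le\varepsilon\|\phi\|_s$.*

*Proof.* For every integer $k$,

$$
\int_{-\pi}^\pi p(\theta,k)\phi(\cos\theta)e^{-ik\theta}d\theta=0 .
$$

For $k\ge N$ this is Lemma 2.1. For $k\le-N$ it follows from $\tau(-\theta,-k)=\tau(\theta,k)$. For $|k|<N$ the integrand is zero.

Fix an integer $k\ge n-R/2$. Put $\psi=\phi(\cos\theta)e^{-ik\theta}$, and let $E$ be the first operator in (3.1). By (2.5), the identity with index $k+l$ reads

$$
\int_{-\pi}^\pi\tau(\theta,k)\,(Y+EY)\,\psi\,d\theta=0
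$$

with $Y=e^{-il\theta}$. It therefore holds for every smooth periodic $Y$. Choosing $Y=\sum_{m=0}^{m_0-1}(-E)^m\big(1/\tau(\cdot,k)\big)$ gives

$$
\phi_k=\frac1\pi\int_{-\pi}^\pi\psi\,d\theta=\frac1\pi\int_{-\pi}^\pi H\psi\,d\theta,\qquad 
H=\tau(\cdot,k)\,(-E)^{m_0}\big(1/\tau(\cdot,k)\big).
$$

Lemmas 2.3 and 3.1 show that $|H|_{[-\eta/2,\eta/2]}\le\varepsilon$, uniformly in $k$. Hence $|H_l|\le\varepsilon e^{-\eta|l|/2}$, and

$$
|\phi_k|\le2\varepsilon\sum_{m\ge0}e^{-\eta|k-m|/2}|\phi_m| .
$$

Now use $(k+1)^s\le(m+1)^s(1+|k-m|)^s$ and Young's convolution inequality. The resulting factor $C\eta^{-s-1}$ is absorbed by $\varepsilon$. ∎

### 3.3. The truncation layer

The error $u-u^{(n)}$ has the same tail as $u$ and is annihilated by the first $n$ rows of $\mathcal A$. We now extend a given tail downwards so that it nearly satisfies the rows $N\le k<n$. For $t\in Q_n\ell^2_s$, put

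$$
F(\theta)=\sum_{l\ge0}t_{n+l}e^{il\theta},\qquad \mu(t)=|F|_{\eta/4}\le\|t\|_0 .
$$

Let $E$ be the second operator in (3.1), with the $r_j$ belonging to $k=n$. Define

$$
W=\sum_{m=0}^{m_0-1}(-E)^m\Pi_+(\tau_-F),\qquad V=\tau_-^{-1}W,\qquad 
\mathcal Vt=\sum_{l\ge-R/2}V_l\,T_{n+l}. \tag{3.2}
$$

The functions $W$ and $V$ are analytic for $0<\operatorname{Im}\theta<\eta$. The linear map $\mathcal V$ does not depend on the boundary conditions.

**Lemma 3.3.** *We have $Q_n\mathcal Vt=t$, and*

$$
|V-\mathcal GF|_{\eta/2}\le C\delta\Gamma\mu(t),\qquad |V|_{\eta/2}\le C\Gamma\mu(t), \tag{3.3}
$$

$$
\|(P_n-P_N)\mathcal A\mathcal Vt\|_{s-1}\le\varepsilon\mu(t). \tag{3.4}
$$

*Proof.* Put $W_0=\Pi_+(\tau_-F)$. Since $\Pi_+W=W_0$, relation (2.6) gives $\Pi_+V=\Pi_+\tau_-^{-1}\Pi_+\tau_-F=F$. Hence $Q_n\mathcal Vt=t$. Lemma 3.1 with $\Sigma=[\eta/4,3\eta/4]$ gives (3.3), because $|F|_\Sigma=\mu(t)$ and $\sum_m me^{-m}<\infty$.

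Let $\rho_l$ be the $l$th Fourier coefficient of $p(\cdot,n+l)V$. By (2.5), it is also the $l$th coefficient of

$$
w(n)\Big(\tau_+W+\sum_j\partial^j(r_j\tau_+W)\Big)
=w(n)\,\tau_+\Big(W+\sum_j(\partial-ih_+')^j(r_jW)\Big).
$$

For $l<0$, relation (2.6) allows us to replace the last bracket by its negative frequency part. That part is

$$
\Pi_-W+EW=-(-E)^{m_0}W_0 .
$$

Lemmas 2.4 and 3.1 therefore give $|\rho_l|\le\varepsilon\mu(t)$ for all $l<0$.

Let $N\le k<n$. Since $\rho_{k-n}/w(k)=\sum_{m\in\mathbb Z}\hat\tau_{k-m}(k)V_{m-n}$, Lemma 2.1 yields

$$
(\mathcal T\mathcal Vt)_k=\frac{\rho_{k-n}}{w(k)}-\sum_{m<n-R/2}\hat\tau_{k-m}(k)V_{m-n}+\sum_{m\ge n-R/2}\hat\tau_{k+m}(k)V_{m-n}.
$$

Here $w(k)\ge1$. By (2.3) and analyticity, $|\hat\tau_l(k)|\le C\kappa e^{-\eta|l|}$. By (3.3), $|V_l|\le C\Gamma\mu(t)e^{\eta l/2}$. The two sums are therefore at most $C\kappa\Gamma\eta^{-1}\mu(t)$ times $e^{-\eta R/4}$ and $e^{-\eta n/2}$, respectively. Using (2.1) and summing over $k$ proves (3.4). ∎

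**Lemma 3.4.** *The $\ell^2_s$ operator norms of $\mathcal V$ and of its restriction to the range of $Q_n-Q_{n+R}$ both differ from $\gamma$ by at most $C\delta\Gamma$.*

*Proof.* By (2.6), $\mathcal G\Pi_-=0$ and $\Pi_+\mathcal G=\Pi_+$. Hence $\gamma^2=1+\chi^2$, where $\chi$ is the $L^2$ norm of $X=\Pi_-\mathcal G\Pi_+$. Likewise,

$$
\|\mathcal Vt\|_s^2=\|t\|_s^2+\|\mathcal Vt-t\|_s^2 .
$$

It suffices to show that $t\mapsto\mathcal Vt-t$ has norm $\chi+O(\delta\Gamma)$ on both spaces.

On negative frequencies $|\cdot|_0\le|\cdot|_{\eta/2}$, so (3.3) gives the upper bound

$$
\|\mathcal Vt-t\|_s\le n^s(\chi+C\delta\Gamma)\|t\|_0\le(\chi+C\delta\Gamma)\|t\|_s .
$$

For the lower bound, put $l_0=2\Lambda/\eta=2\delta R\le R/2$. We have $|XF|_{\eta/2}\le\Gamma|F|_{\eta/2}$. Discarding the input frequencies above $l_0$ and the output frequencies below $-l_0$ therefore changes the $L^2$ norm of $X$ by at most $2\Gamma e^{-\Lambda}\le2\Gamma\delta$. For the remaining indices, $|k-n|\le l_0\le\delta n$, so $(k+1)^s=n^s(1+O(\delta))$. Choose $F$ extremal for this finite block of $X$, and apply (3.3) and $\chi\le\Gamma$. ∎

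## 4. Stability and convergence

### 4.1. The error and its best constant

The influence of the boundary conditions is measured by the $\ell^2_s$ operator norms

$$
\beta=\|\mathcal HQ_n\|,\qquad \beta'=\|\mathcal H(Q_{n-R}-Q_{n+R})\| .
$$

**Theorem 4.1.** *For every $N\ge1$ and $s\ge0$ there are positive constants $\delta_0,c,C$ with the following property. Suppose that $\mathcal B$ is bounded on $\ell^2_s$, that $\mathcal A:\ell^2_s\to\ell^2_{s-1}$ is invertible, and that the symbol is $(\eta,R)$-zero-free beyond $n$. Suppose also that the number $\delta$ in (2.4) is at most $\delta_0$.*

*Then $A_n$ is invertible. For every $u\in\ell^2_s$, with $t=Q_nu$,*

$$
\big\|u-u^{(n)}-(I-\mathcal H)\mathcal Vt\big\|_s\le e^{-c\eta R}\big(\mu(t)+|\mathcal Bt|\big). \tag{4.1}
$$

*Moreover, with $\gamma$ and $\Gamma$ as in (2.7),*

$$
|K_n^\circ-\gamma|\le C\Gamma\delta, \tag{4.2}
$$

$$
\Big|K_n-\max\big\{\gamma,\sqrt{1+\beta^2}\big\}\Big|\le C\Gamma(\delta+\beta'). \tag{4.3}
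$$

*Proof.* Write $v=\mathcal Vt$ and $\mu_1(t)=\mu(t)+|\mathcal Bt|$, so that $\mu_1(t)\le(1+\kappa)\|t\|_s$. By (3.3),

$$
\|v-t\|_s\le e^{C\Lambda}\mu(t),\qquad \|\mathcal Hv\|_s\le C\kappa|\mathcal Bv|\le e^{C\Lambda}\mu_1(t). \tag{4.4}
$$

Define

$$
\mathcal Zt=v-\mathcal A^{-1}P_n\mathcal Av=v-\mathcal Hv-\mathcal A^{-1}(P_n-P_N)\mathcal Av .
$$

Then $P_n\mathcal A\mathcal Z=0$. By (3.4), the last term has norm at most $\varepsilon\mu(t)$, and so $\|\mathcal Z\|\le e^{C\Lambda}$. Lemma 3.2 applies to $\mathcal Hv$. It follows that $Q_n\mathcal Z=I-\mathcal K$ on $Q_n\ell^2_s$, where

$$
\|\mathcal Kt\|_s\le\varepsilon\mu_1(t)\le\tfrac12\|t\|_s .
$$

Given $u$, put $z=\mathcal Z(I-\mathcal K)^{-1}t$. Then $Q_nz=Q_nu$ and $P_n\mathcal Az=0$. Thus $u-z$ is a polynomial of degree less than $n$, and $A_n(u-z)=P_n\mathcal Au$. Since $\mathcal A$ is onto, the square matrix $A_n$ is onto and hence invertible. Therefore $z=u-u^{(n)}$. The difference

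$$
z-\mathcal Zt=\mathcal Z(I-\mathcal K)^{-1}\mathcal Kt
$$

has norm at most $\varepsilon\mu_1(t)$, which proves (4.1).

Now normalize $\|t\|_s=1$. Since $v=Q_{n-R/2}v$, Lemma 3.2 gives $|\langle v,\phi\rangle_s|\le\varepsilon\|v\|_s\|\phi\|_s$ for every $\phi\in\ker\mathcal L$. Together with (4.1), this shows that

$$
\operatorname{dist}_s(z,\ker\mathcal L)=\|v\|_s+O(\varepsilon).
$$

Lemma 3.4 now gives (4.2).

By Lemma 3.2 again, $\mathcal Hv$ is within $\varepsilon$ of $P_{n-R/2}\mathcal Hv$, which is orthogonal to $v$. Hence

$$
\|z\|_s=\big(\|v\|_s^2+\|\mathcal Hv\|_s^2\big)^{1/2}+O(\varepsilon).
$$

Split $t=t_1+t_2$ with $t_2=Q_{n+R}t$. Then $\mu(t_2)\le e^{-\eta R/4}$, so $\mathcal Vt_2=t_2+O(\varepsilon)$ by (4.4). The coefficients of $\mathcal Vt_1$ are supported in $[n-R/2,n+R)$. Thus $\mathcal Vt_1$ is orthogonal to $t_2$, and $\|\mathcal H\mathcal Vt_1\|_s\le C\Gamma\beta'$. Therefore

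$$
\|z\|_s=\big(\|\mathcal Vt_1\|_s^2+\|t_2\|_s^2+\|\mathcal Ht_2\|_s^2\big)^{1/2}+O(\Gamma\beta'+\varepsilon).
$$

The supremum of the square root over $\|t_1\|_s^2+\|t_2\|_s^2=1$ is

$$
\max\Big\{\|\mathcal V(Q_n-Q_{n+R})\|,\ \big(1+\|\mathcal HQ_{n+R}\|^2\big)^{1/2}\Big\}.
$$

The first entry is $\gamma+O(\delta\Gamma)$ by Lemma 3.4, and $\|\mathcal HQ_{n+R}\|$ differs from $\beta$ by at most $\beta'$. This proves (4.3). ∎

Taking $u=\mathcal A^{-1}y$ with $y=P_ny$ gives the stability bound

$$
\|A_n^{-1}\|\le(1+K_n)\|\mathcal A^{-1}\|. \tag{4.5}
$$

**Remark.** A sufficient condition is available without locating any zeros. Suppose that $a^N=1$ and that the coefficients are analytic near $\Omega_\eta$, with $|b_j|\le B^j$ there. By (2.3), $|\tau-1|\le1/2$ for $|k|\ge\max(N,CB)$. The theorem therefore applies, with $R=n/2$, whenever

$$
n\ge C\big(B+\eta^{-1}\log(n\kappa)\big).
$$

### 4.2. Endpoint conditions

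We say that $\mathcal B$ consists of *endpoint conditions* if each row is a linear combination of the values $u^{(j)}(\pm1)$ with $j<N$. For these, $\beta'$ is small relative to $\beta$ when $R$ is small relative to $n$.

**Lemma 4.2.** *For endpoint conditions, $\beta'\le C(R/n)^{1/2}\beta$.*

*Proof.* The value $T_k^{(j)}(\pm1)$ is $(\pm1)^{k+j}$ times a polynomial in $k$ of degree $2j$. On each parity class, $k\mapsto\mathcal HT_k$ is therefore an $\ell^2_s$-valued polynomial of degree at most $2N-2$. Apply equivalence of norms on polynomials in $k/n$ to each coordinate. Since $n\ge2/\delta_0$ is large, Riemann sums may replace integrals, and we obtain

$$
\max_{n/2\le k\le2n}\|\mathcal HT_k\|_s^2\le\frac Cn\sum_{n\le k\le2n}\|\mathcal HT_k\|_s^2 .
$$

Consequently,

$$
\beta'^2\le\sum_{|k-n|\le R}\frac{\|\mathcal HT_k\|_s^2}{(k+1)^{2s}}\le\frac{CR}n\sum_{k\ge n}\frac{\|\mathcal HT_k\|_s^2}{(k+1)^{2s}} .
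$$

The last sum is the squared Hilbert–Schmidt norm of $\mathcal HQ_n$. This operator has rank at most $N$, so the sum is at most $N\beta^2$. ∎

## 5. Oscillatory equations of any order

From now on, constants may depend on the fixed data of each statement, but not on $\omega$, $n$ or $\mathcal B$.

### 5.1. Polynomially bounded solution operators

We shall assume that $\|\mathcal A^{-1}\|$ grows at most polynomially. This follows from a classical a priori bound.

**Lemma 5.1.** *Let $a^N$ be fixed, and let each coefficient and each of its derivatives be $O(\omega^N)$, where $\omega\ge1$. Suppose that $S\ge\max(1,\|\mathcal B\|)$ and*

$$
\|u\|_\infty\le S\big(\|\mathcal Lu\|_\infty+|\mathcal Bu|\big),\qquad u\in C^N[-1,1]\cap\ell^2_s. \tag{5.1}
$$

*Then $\mathcal A$ is invertible and $\|\mathcal A^{-1}\|\le CS^2\omega^C$.*

*Proof.* Write $\mathcal T=b_0+\mathcal U$. For each $s'\ge0$, the operator $\mathcal U:\ell^2_{s'}\to\ell^2_{s'+1}$ has norm $O(\omega^N)$. Repeated use of $u=b_0^{-1}(Q_N\mathcal Tu+P_N\mathcal Tu-\mathcal Uu)$ gives

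$$
\|u\|_{s'}\le C\omega^C\big(\|Q_N\mathcal Tu\|_{s'}+\|u\|_0\big). \tag{5.2}
$$

So $\ker\mathcal L$ is the $N$-dimensional space of smooth homogeneous solutions. By (5.1), $\mathcal B$ is bijective on it, and $\mathcal A$ is injective.

By (2.1), it remains to solve $Q_N\mathcal Tu=g$ and $\mathcal Bu=\mathbf c$ for $g\in Q_N\ell^2_s$. The function

$$
u'_*=\sum_{m=0}^{2N}b_0^{-1}(-\mathcal Ub_0^{-1})^mg
$$

satisfies $\mathcal Tu'_*=g-g_*$, where $g_*=(-\mathcal Ub_0^{-1})^{2N+1}g$ lies in $\ell^2_{s+2N+1}\subset C^N[-1,1]$. Add to $u'_*$ the classical solution $u_*$ of

$$
\mathcal Lu_*=D^Ng_*,\qquad \mathcal Bu_*=\mathbf c-\mathcal Bu'_* .
$$

Estimates (5.1) and (5.2), applied to $u_*$, give the stated bound. ∎

### 5.2. The resolution threshold

Fix $\alpha_0,\dots,\alpha_N\in C^\infty[-1,1]$, with $\alpha_N$ nowhere zero, and consider

$$
\mathcal L=\sum_{j=0}^N\omega^{N-j}\alpha_j(x)D^j,\qquad\omega\ge1. \tag{5.3}
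$$

Define

$$
\xi_*=\max\Big\{|\zeta|\sqrt{1-x^2}\ :\ x\in[-1,1],\ \zeta\in\mathbb R,\ \sum_j\alpha_j(x)(i\zeta)^j=0\Big\},
$$

with $\xi_*=0$ if the set is empty. For $0<\xi\le\infty$, put

$$
\sigma(\theta,\xi)=\sum_{j=0}^N\alpha_{N-j}(\cos\theta)\,(i\sin\theta/\xi)^j .
$$

The substitution $\zeta=-\xi/\sin\theta$ shows that $\sigma(\cdot,\xi)$ has no real zero for $\xi>\xi_*$. It has one at $\xi=\xi_*$ if $\xi_*>0$. By continuation from $\xi=\infty$, it has a smooth periodic logarithm for $\xi>\xi_*$. Set

$$
\sigma_-=\exp(\Pi_-\log\sigma),\qquad \gamma(\xi)=\|\sigma_-^{-1}\Pi_+\sigma_-\|_{L^2}.
$$

The function $\gamma(\xi)$ is continuous on $(\xi_*,\infty]$.

**Theorem 5.2.** *Fix $s\ge0$, $\xi_0>\xi_*$ and $M>0$. There are $n_0$ and $C$ such that the following holds for (5.3) whenever $n\ge\max(n_0,\xi_0\omega)$ and $\|\mathcal B\|,\|\mathcal A^{-1}\|\le n^M$.*

*(a) The matrix $A_n$ is invertible. With $R=n^{2/3}$ in the definition of $\beta'$,*

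$$
|K_n^\circ-\gamma(n/\omega)|\le Cn^{-1/3}\log n,
$$

$$
\Big|K_n-\max\big\{\gamma(n/\omega),\sqrt{1+\beta^2}\big\}\Big|\le C\big(n^{-1/3}\log n+\beta'\big).
$$

*(b) For endpoint conditions,*

$$
K_n=\big(1+O(n^{-1/6})\big)\max\big\{\gamma(n/\omega),\sqrt{1+\beta^2}\big\}.
$$

*(c) If $s>1/2$ and $\mathcal B$ also has norm at most $n^M$ on $C[-1,1]$, then*

$$
\|u-u^{(n)}\|_\infty\le C(1+\|\mathcal H\|_\infty)\|Q_nu\|_\infty,\qquad u\in\ell^2_s,
$$

*where $\|\mathcal H\|_\infty$ is the operator norm on $C[-1,1]$.*

*Proof.* Put $\eta=n^{-1/3}$. Replace each $\alpha_j$ by the polynomial $\tilde\alpha_j=P_{1/\eta}\alpha_j$, and mark the resulting objects by tildes. Write $O(n^{-\infty})$ for a quantity that is $O(n^{-m})$ for every $m$.

The operator $\mathcal A-\tilde{\mathcal A}$ has zero boundary rows. Since $\omega\le n/\xi_0$, its norm from $\ell^2_{s'}$ to $\ell^2_{s'-1}$ is $O(n^{-\infty})$ for $s'=0$ and $s'=s$. Hence, for large $n$,

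$$
\|\tilde{\mathcal A}^{-1}\|\le2n^M,\qquad \|(\mathcal H-\tilde{\mathcal H})u\|_s=O(n^{-\infty})|\mathcal Bu|. \tag{5.4}
$$

By Bernstein's inequality, a polynomial of degree at most $1/\eta$ is at most $e$ times larger on $\Omega_\eta$ than on $[-1,1]$. Each derivative of $\tilde\alpha_j$ is thus bounded on $\Omega_\eta$, uniformly in $n$. Also $\tilde b_0=\tilde\alpha_N$, and $\tilde b_j=\omega^j\tilde\alpha_{N-j}+O(\omega^{j-1})$ for $j\ge1$. By (2.3),

$$
\tilde\tau(\cdot+iy,k)=\sigma(\cdot,k_1/\omega)+O(n^{-1/3})\quad\text{in }C^2(\mathbb R/2\pi\mathbb Z), \tag{5.5}
$$

uniformly for $|y|\le\eta$, real $k_1\ge n$ and $|k-k_1|\le R$. The same holds at $k=k_1=\infty$.

By compactness, $|\sigma|$ is bounded below for $\xi\in[\xi_0,\infty]$. So $\tilde\tau$ is $(\eta,R)$-zero-free beyond $n$, with $\Theta=O(1)$, $\Lambda=O(\log n)$ and $\delta=O(n^{-1/3}\log n)$. Theorem 4.1 therefore applies to $\tilde{\mathcal A}$.

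The space $C^2$ embeds in the Banach algebra with norm $\sum(1+|l|)|Y_l|$, on which $\Pi_-$ is a contraction. By (5.5), the functions $\tilde\tau_-(\cdot+iy)^{\pm1}$ are bounded in that algebra and lie within $O(n^{-1/3})$ of $\sigma_-(\cdot,n/\omega)^{\pm1}$. Consequently,

$$
\tilde\Gamma=O(1),\qquad \tilde\gamma=\gamma(n/\omega)+O(n^{-1/3}).
$$

This proves (a) for the modified operator.

By (4.3) and (4.5), $\|\tilde A_n^{-1}\|\le n^C$. Hence $A_n$ is invertible and $\|A_n^{-1}\|\le2n^C$. For a given $u$, let $z$ and $\tilde z$ be the errors of the two methods. Their difference is a polynomial of degree less than $n$, and $A_n(z-\tilde z)=-P_n(\mathcal A-\tilde{\mathcal A})\tilde z$. Thus

$$
\|z-\tilde z\|_s=O(n^{-\infty})\|\tilde z\|_0. \tag{5.6}
$$

By (5.4), every unit vector in $\ker\mathcal L$ or $\ker\tilde{\mathcal L}$ is within $O(n^{-\infty})$ of the other kernel. The modification therefore changes $K_n$, $K_n^\circ$, $\beta$ and $\beta'$ by $O(n^{-\infty})$. This proves (a). Part (b) follows from Lemma 4.2, applied to the modified operator.

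For (c), let $t=Q_nu$ and $v=\tilde{\mathcal V}t$. Note that $\mu(t)\le\|t\|_0\le\sqrt2\|t\|_\infty$. We have

$$
\tilde{\mathcal G}F-F=-\tilde\tau_-^{-1}\Pi_-(\tilde\tau_-F).
$$

The sum of the absolute values of the coefficients of $\Pi_-(\tilde\tau_-F)$ is at most $\|t\|_0\sum_l|l|\,|(\tilde\tau_-)_l|$. The algebra bounds, (3.3) and the Cauchy–Schwarz inequality now give

$$
\|v-t\|_\infty\le\sum_{l<0}|V_l|\le C(1+\eta^{-1/2}\delta)\|t\|_0\le C\|t\|_\infty .
$$

Since $\|\cdot\|_\infty\le C\|\cdot\|_s$, part (c) follows from (4.1), (5.4) and (5.6). ∎

For a single equation, this identifies the limit of the constant in [14, Theorem 4.5].

**Corollary 5.3.** *For a fixed nonsingular operator with smooth coefficients, bounded $\mathcal B$ and invertible $\mathcal A$, we have $K_n\to\gamma(\infty)$. The limit depends only on $a^N$, and equals $1$ exactly when $a^N$ is constant.*

*Proof.* Take $\omega=1$. Since $\mathcal H$ has finite rank, $\beta$ and $\beta'$ tend to zero, so $K_n\to\gamma(\infty)$. The operator $\sigma_-^{-1}\Pi_+\sigma_-$ maps $1$ to $\sigma_-^{-1}$, which has mean $1$. Hence $\gamma(\infty)=1$ exactly when $\sigma_-=1$. As $\log a^N(\cos\theta)$ is even, this means that $a^N$ is constant. ∎

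The special case $a^N=1$ of this corollary can also be obtained from compactness alone. We next show that $\xi_*$ cannot be lowered for real symbols.

**Proposition 5.4.** *Suppose that $\xi_*>0$ and that $\sum_j\alpha_j(x)(i\zeta)^j$ is real for real $\zeta$. Then $\gamma(\xi)\to\infty$ as $\xi\downarrow\xi_*$. Hence, along any sequence $\omega\to\infty$ with $\|\mathcal B\|$ and $\|\mathcal A^{-1}\|$ polynomially bounded, $K_n^\circ$ is not uniformly bounded over $n>\xi_*\omega$.*

*Proof.* The function $i^N\sigma$ is real, so $|\sigma_-|^2$ is a constant multiple of $|\sigma|$. The operator $\Pi_+-e^{i\theta}\Pi_+e^{-i\theta}$ takes the mean of a function. Conjugating it by $\sigma_-$ gives a rank one operator whose norm is $|\sigma_-|_0\,|\sigma_-^{-1}|_0$, and is also at most $2\gamma(\xi)$. Thus

$$
4\gamma(\xi)^2\ge\frac1{4\pi^2}\int_{-\pi}^\pi|\sigma|\,d\theta\int_{-\pi}^\pi\frac{d\theta}{|\sigma|}.
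$$

As $\xi\downarrow\xi_*$, the first integral has a positive limit, because $\sigma(0,\xi)=\alpha_N(1)\ne0$. The second tends to infinity by Fatou's lemma, because $\sigma(\cdot,\xi_*)$ is Lipschitz and has a zero. The last assertion follows from Theorem 5.2(a). ∎

### 5.3. An example

We return to (1.1), with $s=1$. The Green's function gives (5.1) with bounded $S$, and $\|\mathcal H\|_\infty\le2/|\sin2\omega|\le4$. Here $\xi_*=1$, so Theorem 5.2(c) gives the maximum norm estimate of the introduction.

The function $\sigma=1-\xi^{-2}\sin^2\theta$ has the factor $\sigma_-=1+\lambda e^{-2i\theta}$, where $0<\lambda<1$ and $4\lambda/(1+\lambda)^2=\xi^{-2}$. For this factor, the operator $X$ in the proof of Lemma 3.4 is

$$
XF=-\lambda\,\sigma_-^{-1}\big(F_0e^{-2i\theta}+F_1e^{-i\theta}\big).
$$

Its norm is $\lambda(1-\lambda^2)^{-1/2}$. Therefore $\gamma(\xi)=(1-\lambda^2)^{-1/2}$, which is (1.2).

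The boundary term cannot be dropped from $K_n$. We have $\mathcal HT_k=\cos(\omega x)/\cos\omega$ for even $k$ and $\mathcal HT_k=\sin(\omega x)/\sin\omega$ for odd $k$. Both have $\ell^2_1$ norm comparable to $\omega$, so $\beta\asymp\omega n^{-1/2}$. Theorem 5.2(b) gives

$$
K_n\asymp1+\omega n^{-1/2}
$$

for large $\omega$ and $n\ge\xi_0\omega$. In this range, uniform quasi-optimality in $\ell^2_1$ needs $n\gtrsim\omega^2$, whereas in the maximum norm it holds throughout.

## 6. Singularly perturbed second order equations

Theorem 4.1 also applies when the zero-free region shrinks as $\omega$ grows. We treat the two types of singularly perturbed equation computed in [14].

### 6.1. Transition regions

**Theorem 6.1.** *Fix $s\ge0$, $M>0$ and functions $q,a,b$ analytic on $[-1,1]$, with $q$ and $a$ real and $q$ positive somewhere. There are $C_*$, $\omega_0$ and $C$ such that, if $\omega\ge\omega_0$ and $\|\mathcal B\|,\|\mathcal A^{-1}\|\le\omega^M$, then the hypotheses of Theorem 4.1 hold for suitable $\eta$ and $R$ in each of the following cases.*

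*(a) $\mathcal L=D^2+\omega^2q$ and*

$$
n\ge\xi_*\omega+C_*\omega^{1/3}(\log\omega)^{2/3},\qquad \xi_*^2=\max_{[-1,1]}(1-x^2)q(x).
$$

*In this case $\Gamma\le\big(2n/(n-\xi_*\omega)\big)^C$.*

*(b) $\mathcal L=D^2+\omega(aD+b)$ and $n\ge C_*(\omega\log\omega)^{1/2}$. In this case $\Gamma\le(2+\omega/n)^C$.*

*In particular, $A_n$ is invertible and $K_n^\circ\le C\Gamma$. The functions $q$ and $a$ may have zeros of any order.*

*Proof.* In both cases $\Theta=0$ and $\Lambda\le C\log n$.

(a) Put $\Delta=n-\xi_*\omega$, $R=\Delta/4$ and $\eta=c_1(\Delta/n)^{1/2}$, with $c_1$ small. Let $k$ be within distance $R$ of $[n,\infty)$. By (2.2),

$$
(k^2-1)\tau=k^2-\omega^2q(\cos\theta)\sin^2\theta+O(n).
$$

The function $q(\cos\theta)\sin^2\theta$ is real on the real axis, so its real part is at most $\xi_*^2+C\eta^2$ in the strip. Also $\operatorname{Re}k^2\ge n^2-2nR$ and $n^2-\xi_*^2\omega^2\ge n\Delta$. Hence

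$$
\operatorname{Re}\big((k^2-1)\tau\big)\ge\tfrac12n\Delta-Cn^2\eta^2-Cn\ge\tfrac14n\Delta,
$$

and the symbol is zero-free.

We have $\eta R=c\Delta^{3/2}n^{-1/2}$. If $\Delta\le\omega$, then $n\asymp\omega$ and $\delta\le CC_*^{-3/2}$. If $\Delta>\omega$, then $\Delta\asymp n$ and $\delta\le Cn^{-1}\log n$. So $\delta\le\delta_0$ for large $C_*$ and $\omega_0$. At $k=n$ we have $\operatorname{Re}\tau\ge\Delta/(4n)$ and $|\tau|\le C$. The first inequality in (2.8) now gives the bound on $\Gamma$.

(b) Put $R=n/2$ and $\eta=c_1\min(1,n/\omega)$. Here $b_1=\omega a$ and $b_2=\omega(b-a')$, so

$$
k\tau=k+i\omega\,a(\cos\theta)\sin\theta+O(\omega/n).
$$

The middle term is purely imaginary for real $\theta$. Therefore

$$
\operatorname{Re}(k\tau)\ge\tfrac12n-C\omega\eta-C\omega/n\ge\tfrac14n .
$$

We have $\eta R=c\min(n,n^2/\omega)$. Thus $\delta\le CC_*^{-2}$ if $n\le\omega$, and $\delta\le Cn^{-1}\log n$ otherwise. At $k=n$ we have $\operatorname{Re}\tau\ge1/4$ and $|\tau|\le C(1+\omega/n)$, and (2.8) again bounds $\Gamma$. ∎

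The Airy example of [14] has $q(x)=-x$, so $\xi_*=(4/27)^{1/4}\approx0.6204$. For $\omega^2=10^9$ and $\omega^2=10^{13}$, the values of $\xi_*\omega$ are about $19{,}619$ and $1.96\times10^6$. These agree well with the degree $20{,}003$ and the truncation size of about two million reported there.

### 6.2. Sharpness

Theorem 6.1 allows any polynomially bounded boundary functionals. In that class its orders are optimal, including the powers of the logarithm.

**Proposition 6.2.** *Let $s>1/2$ and $C_*>0$. Consider either*

$$
\mathcal L=D^2+\omega^2,\qquad n=\big\lceil\omega+C_*\omega^{1/3}(\log\omega)^{2/3}\big\rceil,
$$

*or*

$$
\mathcal L=D^2-\omega D,\qquad n=\big\lceil C_*(\omega\log\omega)^{1/2}\big\rceil .
$$

*There is an $M$ with the following property. For every large $\omega$ there is a boundary operator $\mathcal B$, formed from point values in $[-1,1]$, for which $\|\mathcal B\|,\|\mathcal A^{-1}\|\le\omega^M$ and $A_n$ is singular.*

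*Proof.* Let $\phi=\sin(\omega(x+1))$ in the first case and $\phi=e^{\omega(x-1)}-e^{-2\omega}$ in the second. Then $\mathcal L\phi=0$, $\phi(-1)=0$ and $\|\phi\|_\infty\le1$. Put $\phi_*=\max_{k\ge n}|\phi_k|$.

In the first case, $|\phi_k|$ equals $2|J_k(\omega)\sin\omega|$ or $2|J_k(\omega)\cos\omega|$, according to the parity of $k$. In the second, $\phi_k=2e^{-\omega}I_k(\omega)$. The uniform expansions of the Bessel functions [13, (10.20.4), (10.41.3)] give, for $k=n,n+1$ and in the respective cases,

$$
J_k(\omega)=\omega^{-(1+(2C_*)^{3/2})/3+o(1)},\qquad e^{-\omega}I_k(\omega)=\omega^{-(1+C_*^2)/2+o(1)} .
$$

Hence $\phi_*\ge\omega^{-C}$.

The conditions $\psi(-1)=0$ and $(\mathcal T\psi)_k=0$ for $2\le k<n$ are $n-1$ linear equations. They have a nonzero polynomial solution $\psi$ of degree less than $n$. Normalize it so that $\psi(x_1)=\|\psi\|_\infty=1$ for some $x_1$.

The function $\phi-\phi(x_1)\psi$ has a Chebyshev coefficient of modulus $\phi_*$. Its modulus is therefore at least $\phi_*/2$ at some point $x_0$. Define

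$$
\mathcal Bu=\big(u(-1),\ u(x_0)-\psi(x_0)u(x_1)\big).
$$

Then $\|\mathcal B\|\le C$ and $\mathcal B\psi=0$. Thus $A_n\psi=0$, and $A_n$ is singular.

In both cases, variation of constants gives a solution $u_p$ of $\mathcal Lu_p=f$ and $u_p(-1)=c_1$ with $\|u_p\|_\infty\le C(\|f\|_\infty+|c_1|)$. In the second case one imposes $u_p'(1)=0$ to obtain this bound. Every other such solution differs from $u_p$ by a multiple of $\phi$, and $|\mathcal B\phi|\ge\phi_*/2$. So (5.1) holds with $S=C/\phi_*$, and Lemma 5.1 completes the proof. ∎

## 7. Future work

We have replaced the requirement that $n$ be sufficiently large by a condition on the zeros of a scalar symbol. Under that condition, the error splits into a layer at the truncation degree and a homogeneous solution.

The remainder $C\Gamma\delta$ in (4.2) tends to zero in the setting of Theorem 5.2. Close to the thresholds of Theorem 6.1, however, it may exceed $\gamma$. There we obtain invertibility, the error formula (4.1) and upper bounds, but not the asymptotic value of $K_n^\circ$. It would be useful to know whether $\Gamma$ can be replaced by $\gamma$ in the remainder.

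For systems of equations the symbol is a matrix, and its partial indices must be taken into account. If $a^N$ vanishes in $[-1,1]$, no zero-free strip exists and a different local model is needed. Finally, the adaptive QR algorithm of [14] solves a rectangular truncation, and an analogue of (4.1) for it could lead to a sharper stopping criterion.
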